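\documentclass[11pt,a4paper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsfonts,amsthm,enumitem,hyperref}
\setlist[itemize]{label=--,leftmargin=4.5mm}
\setlist[enumerate]{label=(\arabic*)}

\newtheorem{theorem}{Theorem}
\newtheorem{claim}[theorem]{Claim}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\norm}[1]{\lVert #1 \rVert}

\title{Short Proofs for Relaxed Belief Propagation on Trees}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{quotation}
\noindent\textbf{Abstract.}
Relaxed schedulers make residual belief propagation easy to parallelize, at the price of some updates that achieve nothing. Aksenov, Alistarh and Korhonen bounded this price on single-source trees with $n$ nodes and height $H$. A $q$-relaxed scheduler makes $n+O(Hq^2)$ updates when information spreads uniformly, but can make $\Omega(qn)$ updates on some trees of height $o(n)$.

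We give short, self-contained proofs of both bounds, with exact constants. The original paper uses two notions of fairness. Under the first, the upper bound follows in three sentences by watching one path, improves to $n-1+qH$, and needs no assumption on the factors. Under the second, a single charging step gives $n-1+(q-1)^2H$, and a comb numbered in priority order gives exactly $q(n-1)$. We also show that under the second notion the printed hypothesis of the upper bound needs a correction.
\end{quotation}

\section{Introduction}

\emph{Residual belief propagation}~\cite{EMK} performs inference on a graphical model by always updating the message that would change the most. Its central priority queue is an obstacle to parallel execution. Aksenov, Alistarh and Korhonen~\cite{AAK} replace the queue by a \emph{relaxed scheduler}, which may hand out any of the $q$ best messages, and they ask how many extra updates this costs.

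\paragraph{The cost of relaxation on trees.}
Their main result~\cite[Lemma~2]{AAK} concerns trees in which all new information starts at the root.\footnote{Their Theorem~1, on the Multiqueue, is quoted from earlier work; see~\cite{AKLN}, and~\cite{WW} for a simpler analysis of the long-run rank error. It plays no role here.} It has two parts. In the \emph{good case}, called uniform expansion and stated for identical, nowhere-zero edge factors, the algorithm makes $n+O(Hq^2)$ updates. In the \emph{bad case}, an adversarial scheduler forces $\Omega(qn)$ updates on a tree of height $o(n)$.

Their proof of the good case asserts that residuals decrease with depth, and then follows the execution level by level, in two phases per level. Their proof of the bad case pads a comb to degree three, and leaves the factors and the check of the schedule to the reader.

The scheduler is described in two different ways in~\cite{AAK}. The definition in Section~3.1 there limits how often \emph{any} message is overtaken; we call this \emph{full fairness}. The analysis in Section~4 there only limits how long the \emph{top} message waits; we call this \emph{top fairness}. The difference matters, so we treat both.

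\paragraph{Our contributions.}
We prove the following, using no outside results.
\begin{itemize}
\item \textbf{Good case, full fairness.} We prove the printed statement, with the better bound $n-1+qH$ and for arbitrary factors. The proof needs no phases, no rank bound, and no comparison between non-zero residuals.
\item \textbf{Good case, top fairness.} We prove the bound $n-1+(q-1)^2H$ whenever residuals decrease with depth, by inspecting one moment per level. This covers every instance to which the original argument applies.
\item \textbf{Bad case, top fairness.} We give an explicit instance with exactly $q(n-1)$ updates. Its messages are processed in the order $1,2,\dotsc,n-1$, so checking the schedule amounts to counting the edges that cross a point of the number line.
\end{itemize}
Two other readings of the original statement are false, so we do not prove them. Under top fairness, identical positive edge factors \emph{alone} imply neither decreasing residuals nor the bound $n+O(Hq^2)$ (Appendix~\ref{app:counter}). They do imply both when the messages start uniform and the non-root node factors are constant (Claim~\ref{claim:uniform}). Under full fairness, our bound $n-1+qH$ rules out the bad case as $q$ grows.

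\section{Preliminaries and Related Work}

\subsection{Belief Propagation}

A pairwise Markov random field on a graph has a finite-valued variable and a factor $\psi_i$ at each node $i$, and a factor $\psi_{ij}$ on each edge. Belief propagation keeps a message $\mu_{i\to j}$ for each direction of each edge. An \emph{update} replaces $\mu_{i\to j}$ by
\begin{equation}\label{eq:bp}
\mu'_{i\to j}(y)\;\propto\;\sum_{x}\psi_i(x)\,\psi_{ij}(x,y)\prod_{k\in N(i)\setminus\{j\}}\mu_{k\to i}(x),
\end{equation}
normalized to sum to $1$, where $N(i)$ is the set of neighbors of $i$. The \emph{residual} of the message is $\norm{\mu'_{i\to j}-\mu_{i\to j}}$. The norm is arbitrary except in Claim~\ref{claim:uniform}, where it is the $L^2$ norm, the default in~\cite{AAK}.

A message is \emph{active} if its residual is non-zero. Updating an active message is \emph{useful}. Any other update is \emph{wasted}, and changes nothing. The algorithm stops when no message is active.

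\subsection{Relaxed Schedulers}

The scheduler holds all messages, ranked by decreasing residual with ties broken arbitrarily. The first is the \emph{top} message. In each step the scheduler returns one message, which is updated, and the ranking is refreshed. A step \emph{overtakes} every message whose residual is larger than that of the returned one. The guarantees considered in~\cite{AAK} are:
\begin{enumerate}
\item \textbf{Rank bound.} The returned message has rank at most $q$.
\item \textbf{Full fairness.} A message waiting with a fixed residual is overtaken at most $q$ times before it is returned.
\item \textbf{Top fairness.} The message that is top just before step $t$ is returned in one of the steps $t,\dotsc,t+q-1$.
\end{enumerate}
Our upper bounds hold for every execution with the stated guarantees, so they cover adversarial and randomized schedulers alike.

\subsection{Earlier Analyses}

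\paragraph{Wasted work.}
Alistarh et al.~\cite{ABKN} use a probabilistic form of full fairness, and bound wasted steps by the inversions they cause on ready tasks. Top fairness is the condition of Alistarh, Koval and Nadiradze~\cite{AKN}, whose Lemma~3.2 already obtains a $q^2$ bound by letting $q$ tasks wait $q$ steps each. Our proof under top fairness is a condensed form of this count and of the level argument of~\cite{AAK}. The comb, its nested version and the stalling adversary are also from~\cite{AAK}; we add the numbering and the factors that realize it. We know of no later proof of their result.

\paragraph{Critical paths.}
Blaming all idle time on one chain of dependent tasks goes back to Graham~\cite{Graham}. Williams and Sanders~\cite[Section~5.3]{WS} apply this idea to branch-and-bound with a relaxed priority queue, by adding up the delays along the path to the optimal solution. Our proof under full fairness transfers that argument to belief propagation.

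\section{Counting Relaxed Updates on Trees}

\paragraph{Analytical model.}
A \emph{single-source} instance is a tree with $n$ nodes, root $r$ and height $H$, in which only messages leaving $r$ may be active initially. A message is \emph{upward} if it points towards $r$, and \emph{downward} otherwise. The \emph{level} of a downward message $\mu_{i\to j}$ is the depth of $i$, one of $0,\dotsc,H-1$. If $i\ne r$, its \emph{predecessor} is the downward message into $i$.

By~\eqref{eq:bp}, upward messages depend only on upward messages. They all start inactive, so they never change. Hence the predecessor is the only input of a downward message that can change, and induction on the level gives the following.
\begin{enumerate}[label=$(*)$]
\item A message becomes active at most once: at the start if it is on level $0$, and otherwise at the useful update of its predecessor. It then keeps its residual until it is returned.
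\end{enumerate}
In particular, at most $n-1$ updates are useful.

We say that an instance has \emph{uniform expansion} if, whenever two messages on different levels are active, the one on the smaller level has the larger residual. The proof in~\cite{AAK} starts from this property, together with equality of residuals within each level, which we do not need.

\begin{theorem}\label{thm:main}
Relaxed residual belief propagation on single-source trees obeys the following bounds.
\begin{itemize}
\item \textbf{\emph{Good case, full fairness.}} Under full fairness, every instance takes at most $n-1+qH$ updates.
\item \textbf{\emph{Good case, top fairness.}} Under the rank bound and top fairness, every instance with uniform expansion takes at most $n-1+(q-1)^2H$ updates.
\item \textbf{\emph{Bad case.}} For every $m\ge2$ there is an instance with $n=m^2$ and $H=2m-2$ on which, for every $q\ge3$, some scheduler with the rank bound and top fairness makes exactly $q(n-1)$ updates. Every execution on it makes at least $n-1$ updates, which is $\Omega(qn)$ for $q\le 2$ as well.
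\end{itemize}
\end{theorem}

\begin{proof}
\emph{Good case, full fairness.}
Consider any step, and any message that is active just before it. By $(*)$, the path from the root to this message has contained an active message at all times until then. So every wasted update up to and including this step overtakes one of the at most $H$ messages on the path, and each of them can be overtaken at most $q$ times.

\medskip
\emph{Good case, top fairness.}
Charge each wasted update to the current top message, which is active. By top fairness and $(*)$, no message is charged more than $q-1$ times. Now consider the first time a message on level $\ell$ is charged. Since this update is wasted, the rank bound shows that at most $q-1$ messages are active. By uniform expansion none of them is on a smaller level, so by $(*)$ no further message on level $\ell$ will ever become active. Thus each of the $H$ levels has at most $q-1$ charged messages.

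\medskip
\emph{Bad case.}
Take nodes $0,1,\dotsc,m^2-1$ with root $0$, and let the parent of $v\ge1$ be
\[
p(v)=\begin{cases}v-m & \text{if $m$ divides $v$,}\\ v-1&\text{otherwise.}\end{cases}
\]
This is a comb of height $2m-2$. For every integer $t$,
\begin{equation}\label{eq:cut}
\text{at most two nodes $v$ satisfy } p(v)<t\le v,
\end{equation}
since such a $v$ is either $t$ or the least multiple of $m$ that is at least $t$.

Let the variables take values $\pm1$, and let all messages start uniform. Give the root the factor $1+x/2$, all other nodes the factor $1$, and the edge $\{p(v),v\}$ the factor $1+2^{p(v)-v}xy$. We use the standard identity
\[
\sum_{x=\pm1}(1+bx)(1+\theta xy)=2(1+b\theta y).
\]
With $b=0$, it shows that the instance has a single source. Applied along the path from the root, it shows that the useful update of the downward message into $v$ changes it from $1/2$ to $(1+2^{-v-1}y)/2$. So all $n-1$ downward messages need an update, and among the active ones a smaller $v$ means a larger residual.

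The scheduler works in rounds $t=1,\dotsc,n-1$. In round $t$ it returns the best-ranked inactive message $q-1$ times, and then the downward message into $t$. The active messages in this round are those into the nodes $v$ with $p(v)<t\le v$. By~\eqref{eq:cut}, the best inactive message has rank at most $3\le q$, so the rank bound holds. The message into $t$ is top throughout the round, so top fairness holds. The execution has $q(n-1)$ steps.
\end{proof}

It remains to relate uniform expansion to the factors. The node factors in the next claim are of the kind used in the tree benchmark of~\cite{AAK}.

\begin{claim}\label{claim:uniform}
Suppose that all edges of a single-source instance have the same positive factor $\psi$, all non-root node factors are constant, and the messages start uniform. Then the instance has uniform expansion in the $L^2$ norm.
\end{claim}

\begin{proof}
Write $\psi(x,y)$ with $x$ the value of the parent. We may assume $H\ge2$. Then some upward message and some downward message leave non-root nodes and so start inactive. By~\eqref{eq:bp}, $\psi$ has constant row sums and constant column sums, and we scale it to be doubly stochastic.

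Let $A=\psi^{\mathsf T}$, and let $z$ be the normalized root factor minus the uniform distribution. An active message on level $\ell$ has residual $\norm{A^{\ell+1}z}_2$. The vector $w=A^{\ell+1}z$ is then non-zero with sum zero, hence not constant. Strict convexity gives
\[
\norm{Aw}_2^2=\sum_y\Bigl(\sum_x\psi(x,y)w_x\Bigr)^2<\sum_y\sum_x\psi(x,y)w_x^2=\norm{w}_2^2 . \qedhere
\]
\end{proof}

\begin{remark}
The numbering also gives the shallower bad instances mentioned in~\cite{AAK}. For an integer $2\le c<q$, take $n=m^c$, and obtain $p(v)$ by subtracting from $v$ the largest power of $m$ that divides it. The depth of $v$ is its digit sum in base $m$, so $H=c(m-1)$. For each of the $c$ possible values of $v-p(v)$, at most one node satisfies $p(v)<t\le v$. So at most $c$ messages are active at a time, and the same proof gives $q(n-1)$ updates.
\end{remark}

\begin{remark}
Both upper bounds are attained for every $q\ge2$. Use the variables, node factors and initial messages of the bad case, with the factor $1+xy/2$ on every edge. On a path of length $H$, a fully fair scheduler can waste $q$ steps before each useful update. On $q-1$ paths of length $H$ joined at the root, expansion is uniform and at most $q-1$ messages are active at a time. With ties broken in a fixed order, a top-fair scheduler can then waste $q-1$ steps before each of the $(q-1)H$ useful updates. Both schedulers obey the rank bound.
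\end{remark}

\section{Discussion}

The gap between the good and bad cases comes from the messages that a scheduler is allowed to neglect. In the comb, one message on the spine stays active while a whole side path is processed. Top fairness allows it to be overtaken by every wasted update in that period. Full fairness forbids this, and then the height alone bounds the overhead, whatever the factors are. On single-source trees, it therefore suffices to bound how often a message is overtaken.

All of our upper bounds rely on $(*)$. On graphs with cycles a message can become active many times, and these arguments no longer bound the number of useful updates.

\begin{thebibliography}{9}

\bibitem{AAK}
V.~Aksenov, D.~Alistarh, and J.~H. Korhonen.
Relaxed scheduling for scalable belief propagation.
arXiv:2002.11505, 2020. Conference version in \emph{NeurIPS 2020}. Section and statement numbers refer to the arXiv version.

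\bibitem{ABKN}
D.~Alistarh, T.~Brown, J.~Kopinsky, and G.~Nadiradze.
Relaxed schedulers can efficiently parallelize iterative algorithms.
In \emph{PODC}, 2018. arXiv:1808.04155.

\bibitem{AKLN}
D.~Alistarh, J.~Kopinsky, J.~Li, and G.~Nadiradze.
The power of choice in priority scheduling.
In \emph{PODC}, 2017.

\bibitem{AKN}
D.~Alistarh, N.~Koval, and G.~Nadiradze.
Efficiency guarantees for parallel incremental algorithms under relaxed schedulers.
In \emph{SPAA}, 2019. arXiv:2003.09363.

\bibitem{EMK}
G.~Elidan, I.~McGraw, and D.~Koller.
Residual belief propagation: Informed scheduling for asynchronous message passing.
In \emph{UAI}, 2006. arXiv:1206.6837.

\bibitem{Graham}
R.~L. Graham.
Bounds for certain multiprocessing anomalies.
\emph{Bell System Technical Journal}, 45:1563--1581, 1966.

\bibitem{WW}
S.~Walzer and M.~Williams.
A simple yet exact analysis of the MultiQueue.
In \emph{ESA}, 2025. arXiv:2410.08714.

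\bibitem{WS}
M.~Williams and P.~Sanders.
Engineering MultiQueues: Fast relaxed concurrent priority queues.
arXiv:2504.11652, 2025.

\end{thebibliography}

\appendix

\section{Identical edge factors under top fairness}\label{app:counter}

This appendix is not used in the proof of Theorem~\ref{thm:main}. It shows that under top fairness the good case needs more than identical positive edge factors, because the damping in the comb can be moved from the edges to the nodes.

\begin{claim}
For every $m\ge2$ there is a single-source instance with $n=m^2$, $H=2m-2$, domain $\{-1,0,1\}$ and the factor $1+xy/2$ on every edge, on which, for every $q\ge7$, some scheduler with the rank bound and top fairness makes $q(n-1)$ updates.
\end{claim}

For $q=7$ this is $7(n-1)$ updates, whereas $n+O(Hq^2)=n+O(\sqrt n)$.

\begin{proof}
Use the comb of Theorem~\ref{thm:main}, with uniform initial messages and root factor $1+x/2$. For $v\ge1$, put $a_v=4^{p(v)-v}\le1/4$, and set $\psi_v(\pm1)=a_v$ and $\psi_v(0)=1-2a_v$. Then
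\[
\sum_x\Bigl(1+\frac x2\Bigr)\Bigl(1+\frac{xy}2\Bigr)=3\Bigl(1+\frac y6\Bigr),
\qquad
\sum_x\psi_v(x)(1+bx)\Bigl(1+\frac{xy}2\Bigr)=1+a_vby .
\]
Taking $b=0$ shows that the instance has a single source. By induction from the root, the useful update of a downward message \emph{leaving} $v$ changes it from $1/3$ to $(1+4^{-v}y/6)/3$. So all $n-1$ downward messages need an update, and among the active ones a smaller sender means a larger residual.

Break ties in a fixed order. The scheduler repeatedly returns the best-ranked inactive message $q-1$ times and then the top message. This is top fair and takes $q(n-1)$ steps.

To check the rank bound, let $v$ be the smallest node with an outgoing downward message that has not had its useful update. That message is active, because $v=0$ or $p(v)<v$. Hence the top message always leaves the current $v$. Since $v$ never decreases, no message leaving a larger node has had a useful update. Every active message therefore leaves $v$, or a node $w$ with $p(w)\le v<w$. By~\eqref{eq:cut} these are at most three nodes, and each has at most two children. So at most six messages are active, and the best inactive one has rank at most $7\le q$.
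\end{proof}

\end{document}
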